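# Talagrand's convex distance inequality in polynomial time: Product measures and beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration of measure implies that a random training sample can be moved into any event of non-negligible probability by changing few of its entries. Talagrand's convex distance inequality strengthens this statement by letting the cost of changing each entry depend on the whole sample. Etesami, Mahloujifar and Mahmoody (2020) left open whether that inequality has an algorithmic version. We show that it does. For product measures, we give a polynomial-time algorithm with membership queries that satisfies Talagrand's exponential moment bound with the original constant in the exponent. The algorithm is never told the costs. We then give a second algorithm for dependent data, which applies to measures that have a local reversible Markov chain with a modified log-Sobolev inequality or a bound on its spectral profile. It gives dimension-free guarantees for high-temperature Ising models, random permutations and fixed-size determinantal point processes. Both algorithms yield poisoning attacks whose expected cost is small under all data-dependent cost functions at once.

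## 1 Introduction

Concentration of measure is a basic explanation for the fragility of learning algorithms. Suppose that a learner produces a bad hypothesis with probability $\epsilon$ when trained on $n$ independent examples. Then most samples can be made bad by replacing $O(\sqrt{n\log(1/\epsilon)})$ examples (Mahloujifar et al., 2019). This is a threat only if an attacker can find the replacements. The theory of *computational concentration* asks when a polynomial-time algorithm can do so, given a random point $X\sim\mu$ and a membership oracle for a set $S$ with $\mu(S)\ge\epsilon$.

Talagrand (1995) proved a much stronger existence theorem. For weights $a\in\mathbb R_+^n$, write $d_a(x,y)=\sum_i a_i\mathbf 1\{x_i\ne y_i\}$, and define the *convex distance*

$$d_T(x,S)=\sup_{\|a\|_2\le1}\ \inf_{y\in S}\ d_a(x,y).$$

For every product measure $\mu$,

$$\mathbb E\exp\big(d_T(X,S)^2/4\big)\le 1/\mu(S).\tag{1}$$

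The strength of (1) comes from the order of its quantifiers: the weights are chosen after $X$ has been seen. In a learning problem they might be the leverage scores of the examples, their losses under the trained model, or the normalized indicator of the support vectors.

### 1.1 Past work on computational concentration

Mahloujifar and Mahmoody (2019), building on Kalai et al. (2018), gave polynomial-time algorithms for sufficiently large sets in product spaces. Etesami et al. (2020) obtained the optimal Hamming distance $O(\sqrt{n\log(1/\epsilon\delta)})$, with failure probability $\delta$, in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$. Beigi et al. (2025) developed algorithmic transport from product measures and settled the Gaussian case in Euclidean distance.

The work of Etesami et al. is the closest to ours. Their analysis allows the weight $a_i$ to depend on $x_1,\dots,x_{i-1}$. They ask about weights that depend on all of $x$, and note that their proof "falls short of proving an algorithmic version of Talagrand's inequality, if possible at all." For such weights, their Hamming bound and the Cauchy–Schwarz inequality give a distance of order $n^{1/4}$, whereas (1) is dimension-free.

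### 1.2 Past work on the convex distance

Talagrand's induction uses the sections and the projection of $S$ along a coordinate. Iterated projections cannot in general be tested with few membership queries.

Marton (1996) gave a proof by transportation, later refined by Dembo (1997) and Samson (2000). Her coupling of $\mu$ with $\mu(\cdot\mid S)$ is sequential and lends itself to simulation, so we regard a second-moment algorithmic bound for product measures as implicit in her work. To obtain exponential tails, however, the transportation method also conditions on the set of points far from $S$, and no oracle is given for that set.

Boucheron et al. (2009) gave a proof by the entropy method. Paulin (2014), Sambale and Sinulis (2021), and Adamczak and Polaczyk (2023) extended such proofs to dependent variables. These arguments apply a functional inequality to the distance itself and do not construct nearby points.

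### 1.3 Our contributions

Our first result answers the question of Etesami et al. Theorem 1 gives an algorithm that achieves (1) up to a factor $1+\eta$ on the right-hand side. Its running time does not depend on the tail probability, so it covers exponentially small tails as well.

Our second result removes independence. Theorem 3 gives an algorithm that needs only the ability to run a local reversible Markov chain for $\mu$. It performs a randomized ascent on the discounted probability of hitting $S$. The proof uses no coupling or curvature assumption on the chain. Table 1 compares the bounds.

| Result | Measures | Distance, for weights depending on all of $x$ | Oracle calls |
|---|---|---|---|
| Talagrand (1995) | product, permutations | $O(\sqrt\ell)$ | no algorithm |
| Etesami et al. (2020) | product | $O((n\ell)^{1/4})$ | $\mathrm{poly}(n,1/\epsilon,1/\delta)$ |
| Theorem 1, Corollary 2 | product | $O(\sqrt\ell)$ | $\mathrm{poly}(n,1/\epsilon)\log(2/\delta)$ |
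| Theorem 3, Corollary 4 | Ising, permutations, determinantal | $O(\sqrt\ell)$ | $\mathrm{poly}(n,1/\epsilon,1/\delta)$ |

*Table 1: Guarantees that hold with probability $1-\delta$ for sets of measure at least $\epsilon$. Here $\ell=\log(4/(\epsilon\delta))$.*

**Organization.** Section 2 sets up the problem and describes the algorithms. Section 3 states the results, and Section 4 proves them. Section 5 lists open questions. Two auxiliary lemmas are proved in the appendices.

**Notation.** We write $t_+=\max\{t,0\}$, and $\widetilde O$ hides logarithmic factors. All spaces are standard Borel, and all given sets and maps are measurable. We count oracle calls. The remaining work is a polynomial number of operations on real numbers.

## 2 Background and problem set-up

### 2.1 Change vectors

To treat all our examples together, we let each point $x$ of the state space $\Omega$ have a set $\mathcal C(x)$ of at most $n$ *parts*. The parts of a vector or a permutation are the pairs $(i,x_i)$. The parts of a subset of a ground set are its elements.

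Consider a randomized algorithm that maps $x$ to an output $Y\in S\cup\{\bot\}$. The symbol $\bot$ denotes failure and has no parts. The *change vector* of the algorithm is

$$q_j(x)=\mathbb P\big(j\notin\mathcal C(Y)\mid X=x\big),\qquad j\in\mathcal C(x).$$

For vectors, this is $q_i(x)=\mathbb P(Y_i\ne x_i\mid X=x)$. Let $d_a(x,y)$ be the total weight of $\mathcal C(x)\setminus\mathcal C(y)$. For every $x$,

$$\sup_{a\ge0,\ \|a\|_2\le1}\mathbb E\big[d_a(x,Y)\mid X=x\big]=\|q(x)\|_2.\tag{2}$$

In particular, $d_T(x,S)\le\|q(x)\|_2$. We therefore seek efficient algorithms for which $\|q(X)\|_2$ obeys the bounds known for $d_T(X,S)$.

### 2.2 Markov chain basics

Let $P$ be a Markov kernel that is reversible with respect to $\mu$. For bounded functions, its Dirichlet form is

$$\mathcal E(f,g)=\tfrac12\iint(f(z)-f(y))(g(z)-g(y))\,P(y,dz)\,\mu(dy)=\int g\,(f-Pf)\,d\mu .$$

Write $\mathrm{Ent}(f)=\int f\log f\,d\mu-\int f\,d\mu\,\log\int f\,d\mu$. The chain satisfies a *modified log-Sobolev inequality* with constant $\rho>0$ if

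$$\rho\,\mathrm{Ent}(f)\le\mathcal E(f,\log f)\tag{3}$$

for all $f$ bounded away from $0$ and $\infty$. Its *spectral profile* is

$$\Lambda(w)=\inf\Big\{\frac{\mathcal E(f,f)}{\int f^2d\mu}:\ f\ge0\text{ bounded},\ 0<\mu(f>0)\le w\Big\},$$

with $\inf\emptyset=\infty$. This is a variant of the profile of Goel et al. (2006), which Chen et al. (2020) carried over to continuous state spaces. Both papers use the faster expansion of small sets to sharpen mixing times. We use it to bound hitting probabilities.

### 2.3 The two algorithms

**Product measures.** Let $\mu=\mu_1\otimes\cdots\otimes\mu_n$. For a prefix $y=(y_1,\dots,y_i)$, let $g(y)$ be the probability that a random completion of $y$ lies in $S$. Let $\widehat g(y)$ be the fraction of $N$ fresh random completions that lie in $S$. Given $\theta>0$, define for $h\le1$

$$p(h)=\min\{1,(1+\theta)\log(1/h)\}\quad\text{if }h>0,\qquad p(h)=1\quad\text{if }h\le0.$$

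> **Algorithm 1: Randomized replacement.** The input is $x$ and the parameters are $\theta,\zeta,m,N$. Set $\kappa_i=3\zeta(n-i)$ and start from the empty prefix $y$. For $i=1,\dots,n$:
>
> 1. Draw $m$ candidates from $\mu_i$. Let $W$ be a candidate with the largest estimate $\widehat g(y,W)$, and set $B=\widehat g(y,W)-\kappa_i-\zeta$ using that estimate.
> 2. Set $A=\widehat g(y,x_i)-\kappa_i-\zeta$.
> 3. Set $h=\min\{A,B\}/B$ if $B>0$, and $h=0$ otherwise.
> 4. With probability $p(h)$ append $W$ to $y$. Otherwise append $x_i$.
>
> Return $y$ if $y\in S$. Otherwise, sample from $\mu$ until a point of $S$ appears, and return that point.

The rule $p(h)$ is the optimizer in Talagrand's induction, with a nearly best section in place of the projection. The thresholds $\kappa_i$ allow estimates with additive error to suffice even on very unlikely inputs.

**Dependent measures.** Let $\sigma\ge0$ be the first time at which the chain $P$ is in $S$. For a discount rate $\alpha>0$, define

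$$\varphi(y)=\mathbb E_y\big[(1+\alpha)^{-\sigma}\big].$$

Then $0\le\varphi\le1$, and

$$\varphi=1\ \text{ on }S,\qquad P\varphi=(1+\alpha)\varphi\ \text{ off }S.\tag{4}$$

Given $\zeta\in(0,1)$, set $L=\lceil\log(1/\zeta)/\log(1+\alpha)\rceil$. Let $\widehat\varphi(y)$ be the average of $(1+\alpha)^{-\sigma}\mathbf 1\{\sigma\le L\}$ over $\lceil\zeta^{-2}\rceil$ fresh runs from $y$. Its bias and standard deviation are each at most $\zeta$, so

$$\mathbb E|\widehat\varphi(y)-\varphi(y)|\le2\zeta.\tag{5}$$

> **Algorithm 2: Randomized ascent.** The input is $x$ and the parameters are $\alpha,\zeta,M$. Set $y=x$. While $y\notin S$, for at most $M$ rounds:
>
> 1. Draw $z\sim P(y,\cdot)$, and compute fresh estimates $\widehat\varphi(y)$ and $\widehat\varphi(z)$.
> 2. With probability $(\widehat\varphi(z)-\widehat\varphi(y))_+$, set $y=z$.
>
> Return $y$ if $y\in S$, and $\bot$ otherwise.

## 3 Main results

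### 3.1 Assumptions on the distribution

Throughout, we have a membership oracle for $S$ and a number $\epsilon\in(0,1)$ with $\mu(S)\ge\epsilon$. We consider two settings.

**(A)** The measure $\mu$ is a product of $n$ factors, and we can sample from each factor.

**(B)** We can sample transitions of a $\mu$-reversible kernel $P$ that is *$(\gamma,k)$-local*, where $k\ge1$. This means that, from every state, one transition removes at most $k$ parts and removes any given part with probability at most $\gamma$.

For example, the random-scan Gibbs sampler on $n$ variables is $(1/n,1)$-local.

### 3.2 Product measures

**Theorem 1.** *Suppose that (A) holds, and let $\theta>0$ and $\eta\in(0,1]$. With the parameters in (9), Algorithm 1 returns a point of $S$ and makes $\widetilde O(n^4/(\eta\epsilon)^3)$ oracle calls in expectation on every input. For $X\sim\mu$, its change vector satisfies*

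$$\mathbb E\exp\Big(\frac{\theta}{2(1+\theta)}\|q(X)\|_2^2\Big)\le\Big(\frac{1+\eta}{\mu(S)}\Big)^{\theta}.\tag{6}$$

The proof is in Section 4.1. The choice $\theta=1$ gives the exponent $1/4$ in (1). Other choices match the refined constants in Section 4.2 of Talagrand (1995).

Independent runs turn the expected cost in (2) into a guarantee for an explicit list of points.

**Corollary 2.** *Suppose that (A) holds, and let $\delta\in(0,1)$. With $\widetilde O(n^5/\epsilon^3)\log(2/\delta)$ oracle calls in expectation, one can compute from $X\sim\mu$ points $Y^1,\dots,Y^K\in S$ such that, with probability at least $1-\delta$,*

$$\sup_{a\ge0,\ \|a\|_2\le1}\ \min_{r\le K}\ d_a(X,Y^r)\le\sqrt{2\log(2/\epsilon)}+\sqrt{2\log(2/\delta)}+1 .$$

The proof is in Section 4.2. Given any weights $a(X)$, one returns the cheapest point of the list. This is the algorithm that Etesami et al. asked for. The order of the bound is optimal, as Hamming balls in the uniform cube show even for equal weights.

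Randomization is necessary in Theorem 1. For a deterministic algorithm, $\|q(x)\|_2^2$ is the number of changed coordinates. When $S$ is the majority set in the uniform cube, that number is $\Omega(\sqrt n)$ for a constant fraction of inputs.

### 3.3 Dependent measures

Fix $\delta\in(0,1)$ and set $\ell=\log(4/(\epsilon\delta))$. Let $w_r=2^{-2^r}$ for $r\ge0$, and let $J$ be the least index with $w_J\le e^{-\ell}$.

**Theorem 3.** *Suppose that (B) holds. In each case below, there are parameters for Algorithm 2 and a set $G$ with $\mu(G)\ge1-\delta$ such that, for every $x\in G$, the algorithm returns a point of $S$ with probability at least $1-\delta$ and the stated bound holds.*

*(a) If $P$ satisfies (3), the algorithm makes $\mathrm{poly}(n,1/\rho,1/\epsilon,1/\delta)$ oracle calls, and*

$$\|q(x)\|_2\le\big(9\sqrt{\gamma/\rho}+3\big)\sqrt{k\ell}.\tag{7}$$

*(b) If $0<R<\infty$ and $R\ge\sum_{r=0}^{J-1}2^r\Lambda(w_r)^{-1/2}$, the algorithm makes $\mathrm{poly}(n,R,1/\epsilon,1/\delta)$ oracle calls, and*

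$$\|q(x)\|_2\le89\sqrt{k\gamma}\,R+8\sqrt{k\ell}.\tag{8}$$

The proof and the parameters are in Section 4.4.

Part (b) covers chains for which no entropy inequality is known. Suppose that $\Lambda(w)\ge\lambda\log^{2b}(1/w)$ for $w\le1/2$, with $b\in[0,1/2]$. Then one can take $R=O(\ell^{1-b}/\sqrt\lambda)$. The case $b=0$ follows from a spectral gap of $2\lambda$. Thus a Gibbs sampler with spectral gap of order $1/n$ already gives the dimension-free bound $O(\ell)$.

Part (a) gives the Gaussian rate in several standard models.

**Corollary 4.** *For each measure below, the conclusion of Theorem 3 holds with $\|q(x)\|_2=O(\sqrt\ell)$ and $\mathrm{poly}(n,1/\epsilon,1/\delta)$ oracle calls.*

1. *The Ising model $\mu(x)\propto\exp(\frac12x^\top Qx+v^\top x)$ on $\{\pm1\}^n$, where $0\preceq Q\preceq(1-\beta)I$, the constant $\beta>0$ is fixed, and $v$ is arbitrary.*
2. *The uniform measure on permutations of $n$ items.*
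3. *Any strongly log-concave distribution on the $n$-element subsets of a finite set. This class includes fixed-size determinantal point processes and uniform matroid bases (Anari et al., 2019).*

*Proof.* The Gibbs sampler in case 1 is $(1/n,1)$-local and satisfies (3) with $\rho=\Omega(\beta/n)$ (Anari et al., 2021). The random transposition chain is $(2/n,2)$-local and has $\rho=\Omega(1/n)$ (Gao and Quastel, 2003). In case 3, use the walk that deletes a uniformly chosen element and redraws it from its conditional law. This walk is $(1/n,1)$-local and has $\rho\ge1/n$ (Cryan et al., 2021). In each case, apply (7). ∎

### 3.4 Consequences for data poisoning

Fix a deterministic learner, and let $S$ be the set of training samples on which its output has some testable bad property. A membership query then amounts to training once and testing the result.

Suppose that a defender inspects the clean sample $x$ and marks any set $I(x)$ of examples as important. By (2), the attack alters at most $\sqrt{|I(x)|}\,\|q(x)\|_2$ of them in expectation. For most samples this is $O(\sqrt{|I(x)|\,\ell})$, whatever the sample size. The bound holds for all marking rules at once, and the attacker need not know the rule. The Hamming guarantee gives only $\min\{|I(x)|,O(\sqrt{n\ell})\}$.

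Theorem 1 covers independent examples. Every inserted example is drawn from the data distribution, so it carries a legitimate label. Corollary 4 covers attacks on the order of a shuffled data set and on a subset selected by a determinantal process.

## 4 Proofs

### 4.1 Proof of Theorem 1

Write $c=\theta/(2(1+\theta))$. We need the scalar inequality behind Talagrand's induction, extended to negative arguments.

**Lemma 5.** *For every $h\le1$ and $p=p(h)$, we have $e^{cp^2}h^{-\theta(1-p)}\le1+\theta(1-h)$. The factor $h^{-\theta(1-p)}$ is read as $1$ when $p=1$.*

The proof is in Appendix A. Choose

$$\zeta=\frac{\eta\epsilon}{12n},\qquad\tau=\frac{\eta}{4n},\qquad m=\Big\lceil\frac1\zeta\log\frac{2n}{\tau}\Big\rceil,\qquad N=\Big\lceil\frac1{\zeta^2}\log\frac{4n(m+1)}{\tau}\Big\rceil.\tag{9}$$

We count a random completion as one sampling call. The main loop makes $O(nmN)$ calls, and the final rejection step makes $O(1/\epsilon)$ calls in expectation. This proves the claim about the cost.

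**Step 1: An idealized algorithm.** Consider round $i$ with prefix $y$, and put $u(\omega)=g(y,\omega)-\kappa_i$. Let $t$ be the smallest number with $\mu_i(u>t)\le\zeta$, so that $\mu_i(u\ge t)\ge\zeta$. We would like to have

$$u(x_i)-2\zeta\le A\le u(x_i),\tag{10a}$$

$$\max\{u(W),t\}-2\zeta\le B\le u(W).\tag{10b}$$

Both hold if all $m+1$ estimates have error at most $\zeta$ and some candidate satisfies $u\ge t$. By Hoeffding's inequality, this fails with probability at most

$$2(m+1)e^{-2N\zeta^2}+(1-\zeta)^m\le\tau/n.$$

The *idealized algorithm* repairs any failure before computing $h$. If (10a) fails, it sets $A=u(x_i)$. If (10b) fails, it redraws $W$ from $\mu_i(\cdot\mid u\ge t)$ and sets $B=u(W)$. Given $y$, the pair $(W,B)$ is still generated without reference to $x_i$. On every input, the real and idealized algorithms can be coupled to agree with probability at least $1-\tau$. Steps 2 and 3 concern the idealized algorithm.

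**Step 2: One round.** Call a prefix $y$ of length $i$ *safe* if $g(y)>\kappa_i$. The empty prefix is safe, since $\kappa_0=\eta\epsilon/4$. A safe prefix of length $n$ lies in $S$, since $\kappa_n=0$.

Fix a safe prefix $y$ of length $i-1$, and let $X_i\sim\mu_i$. By (10b), the quantity $(u(X_i)-B-2\zeta)_+$ is at most one and vanishes unless $u(X_i)>t$. Together with (10a), this gives

$$\min\{A,B\}\ge\min\{u(X_i),B+2\zeta\}-2\zeta\ge u(X_i)-\mathbf 1\{u(X_i)>t\}-2\zeta.$$

Since $\mathbb E\,u(X_i)=g(y)-\kappa_i$, we obtain

$$\mathbb E\big[\min\{A,B\}\mid W,B\big]\ge g(y)-\kappa_i-3\zeta=g(y)-\kappa_{i-1}>0.\tag{11}$$

In particular $B>0$, so $(y,W)$ is safe. The algorithm keeps $x_i$ only if $A>0$, and in that case $(y,x_i)$ is safe. Hence every prefix it produces is safe, and the rejection step is never used.

**Step 3: Backward induction.** Let $p_r$ be the replacement probability in round $r$. For a safe prefix $y$ of length $i$, define

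$$\Gamma_i(y;x_{>i})=\mathbb E\sum_{r>i}p_r^2,\qquad V_i(y)=\mathbb E\exp\big(c\,\Gamma_i(y;X_{>i})\big).$$

The first expectation is over the coins of the algorithm, continued from $y$ on the remaining input $x_{>i}$. The second is over that input. We claim that

$$V_i(y)\le(g(y)-\kappa_i)^{-\theta}.\tag{12}$$

For $i=n$, both sides equal one. Assume (12) for $i$, and let $y$ be a safe prefix of length $i-1$. With $p=p(h)$,

$$\Gamma_{i-1}(y;x_{\ge i})=\mathbb E_{A,B,W}\Big[p^2+(1-p)\,\Gamma_i\big((y,x_i);x_{>i}\big)+p\,\Gamma_i\big((y,W);x_{>i}\big)\Big],$$

where terms with coefficient zero are omitted. Apply Jensen's inequality to the expectation over $(A,B,W)$, and then Hölder's inequality to the expectation over $X_{>i}$. This gives

$$\begin{aligned}
V_{i-1}(y)&\le\mathbb E\big[e^{cp^2}\,V_i(y,X_i)^{1-p}\,V_i(y,W)^p\big]\\
&\le\mathbb E\big[B^{-\theta}e^{cp^2}h^{-\theta(1-p)}\big]\\
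&\le\mathbb E\big[B^{-\theta}\big(1+\theta(1-h)\big)\big].
\end{aligned}$$

The second line uses (12), the upper bounds in (10), and $A\ge hB$. The third line is Lemma 5.

Let $\bar h=\mathbb E[h\mid W,B]$. By (11), we have $B\bar h\ge g(y)-\kappa_{i-1}>0$. Convexity gives $1+\theta(1-\bar h)\le\bar h^{-\theta}$. Therefore

$$V_{i-1}(y)\le\mathbb E\big[(B\bar h)^{-\theta}\big]\le(g(y)-\kappa_{i-1})^{-\theta},$$

which completes the induction.

**Step 4: The real algorithm.** Let $q^\circ$ be the change vector of the idealized algorithm. Since $q_i^\circ(x)\le\mathbb E[p_i\mid X=x]$, Jensen's inequality gives $\|q^\circ(x)\|_2^2\le\Gamma_0(\emptyset;x)$. By Step 1, $|q_i-q^\circ_i|\le\tau$, so $\|q\|_2^2\le\|q^\circ\|_2^2+2n\tau$. Using $c\le\theta/2$ and (12) with $i=0$, we find

$$\mathbb E\,e^{c\|q(X)\|_2^2}\le\Big(\frac{e^{\eta/4}}{(1-\eta/4)\,\mu(S)}\Big)^\theta\le\Big(\frac{1+\eta}{\mu(S)}\Big)^\theta.\qquad∎$$

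### 4.2 Proof of Corollary 2

Take $\eta=1$ and $\theta=\sqrt{\log(2/\delta)/\log(2/\epsilon)}$. By (6) and Markov's inequality, with probability at least $1-\delta/2$,

$$\|q(X)\|_2\le\sqrt{2\log(2/\epsilon)}+\sqrt{2\log(2/\delta)}.$$

Run Algorithm 1 independently $K=\lceil2n\log(2/\delta)\rceil$ times on $X$. Let $\widehat q_i$ be the fraction of runs that change coordinate $i$. Conditionally on $X$,

$$\mathbb E\|\widehat q\|_2^2\le\|q\|_2^2+\frac{\|q\|_1}{K}\le\|q\|_2^2+\frac{\sqrt n}{K}\|q\|_2\le\big(\|q\|_2+\tfrac12\big)^2.$$

Altering one run changes $\|\widehat q\|_2$ by at most $\sqrt n/K$. By the bounded differences inequality, $\|\widehat q\|_2\le\|q\|_2+1$ except with probability $e^{-K/(2n)}\le\delta/2$. Finally, all admissible weights satisfy $\min_r d_a(X,Y^r)\le\langle a,\widehat q\rangle\le\|\widehat q\|_2$. ∎

### 4.3 Three bounds for the exact ascent

Let $(U_t)_{t\ge0}$ be the *exact ascent*. From $y$, it draws $z\sim P(y,\cdot)$ and moves to $z$ with probability $(\varphi(z)-\varphi(y))_+$. Otherwise it stays at $y$. Up to holding times, this is the usual random path of an acyclic flow (see Lyons and Peres, 2016). The value $\varphi(U_t)$ never decreases, and points of $S$ are absorbing.

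Let $T$ be the time at which the exact ascent enters $S$, and define

$$s=\alpha\varphi\,\mathbf 1_{S^c},\qquad D(x)=\log\frac1{\varphi(x)},\qquad H(x)=\mathbb E_x\sum_{t\ge0}s(U_t).$$

The first lemma bounds the whole change vector in terms of the two scalars $D(x)$ and $H(x)$.

**Lemma 6.** *Suppose that (B) holds and $\varphi(x)>0$. Then $\mathbb E_xT\le(\alpha\varphi(x))^{-2}$, and the change vector $q^\circ$ of the map $x\mapsto U_T$ satisfies*

$$\|q^\circ(x)\|_2\le\frac12\sqrt{\frac{k\gamma}{\alpha}}\,\big((e-1)D(x)+H(x)\big)+\sqrt{kD(x)}.$$

The second lemma uses reversibility to show that $H$ is rarely much larger than $2D$.

**Lemma 7.** *For every reversible kernel and every $\alpha>0$, we have $\int_{S^c}\varphi\,e^{H/2}\,d\mu\le2$.*

The third lemma bounds $D$. It is the only place where expansion of the chain is used.

**Lemma 8.** *(a) If (3) holds and $\alpha=\rho\ell$, then $\mu(D>4\ell)\le\delta/2$.*

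*(b) If $R$ is as in Theorem 3(b) and $\alpha=\ell^2/R^2$, then $\mu(D>44\ell)\le\delta/2$.*

These lemmas are proved in Section 4.5, Section 4.6 and Appendix B, respectively.

### 4.4 Proof of Theorem 3

Choose $\alpha$ as in Lemma 8. Let $\bar D=4\ell$ in case (a) and $\bar D=44\ell$ in case (b). Set

$$\tau=\frac\delta n,\qquad M=\Big\lceil\frac{2e^{2\bar D}}{\alpha^2\tau}\Big\rceil,\qquad\zeta=\frac{\tau}{8M}.$$

The algorithm makes $O(ML\zeta^{-2})$ oracle calls, which is polynomial in the stated parameters. Define

$$G=S\cup\big\{x:\ D(x)\le\bar D\ \text{ and }\ \varphi(x)e^{H(x)/2}\le4/\delta\big\}.$$

Lemmas 7 and 8 and Markov's inequality give $\mu(G)\ge1-\delta$. On $S$ the algorithm returns its input, so fix $x\in G\setminus S$. Then $H(x)\le2\bar D+2\ell$, and Lemma 6 yields

$$\|q^\circ(x)\|_2\le\sqrt{k\gamma/\alpha}\,(2\bar D+\ell)+\sqrt{k\bar D}.\tag{13}$$

Couple Algorithm 2 with the exact ascent by using the same proposals and the same uniform variables for acceptance. By (5), two processes at the same state separate in the next round with probability at most $4\zeta$. Lemma 6 gives $\mathbb P_x(T>M)\le\tau/2$. Hence the algorithm returns $U_T\in S$ except with probability $4\zeta M+\tau/2=\tau\le\delta$. It follows that

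$$\|q(x)\|_2\le\|q^\circ(x)\|_2+\tau\sqrt n\le\|q^\circ(x)\|_2+\sqrt{k\ell}.$$

Substituting the values of $\alpha$ and $\bar D$ into (13) gives (7) and (8). ∎

### 4.5 Proof of Lemma 6

At a state $y\notin S$, the expected increase of $\varphi$ in one round is

$$\int(\varphi(z)-\varphi(y))_+^2\,P(y,dz)\ge\big(P\varphi(y)-\varphi(y)\big)^2=\alpha^2\varphi(y)^2,$$

by Jensen's inequality and (4). Along the ascent $\varphi(y)\ge\varphi(x)$, and the total increase is at most one. This proves the bound on $\mathbb E_xT$.

Call a move from $y$ to $z$ *large* if $\varphi(z)>e\,\varphi(y)$, and *small* otherwise. If a part $j\in\mathcal C(x)$ is missing from $U_T$, then some move is the first to remove it. Let $q^{\rm large}_j$ and $q^{\rm small}_j$ be the probabilities that this first move exists and is large or small, respectively. Then $q^\circ\le q^{\rm large}+q^{\rm small}$ entrywise.

**Large moves.** Each large move increases $\log\varphi$ by more than one, so there are at most $D(x)$ of them. Each removes at most $k$ parts. Since $q^{\rm large}_j\le1$,

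$$\|q^{\rm large}\|_2^2\le\|q^{\rm large}\|_1\le kD(x).\tag{14}$$

**Small moves.** Put $\Delta(y,z)=(\varphi(z)-\varphi(y))_+\,\mathbf 1\{\varphi(z)\le e\,\varphi(y)\}$. For $j\in\mathcal C(x)$, let

$$b_j(y)=\int\Delta(y,z)\,\mathbf 1\{j\in\mathcal C(y)\setminus\mathcal C(z)\}\,P(y,dz).$$

This is the probability that one round from $y$ removes $j$ by a small move. Thus $q^{\rm small}\le\mathbb E_x\sum_{t<T}b(U_t)$ entrywise. By the Cauchy–Schwarz inequality and locality,

$$\|b(y)\|_2^2\le\gamma\sum_j\int\Delta(y,z)^2\,\mathbf 1\{j\in\mathcal C(y)\setminus\mathcal C(z)\}\,P(y,dz)\le k\gamma\int\Delta(y,z)^2\,P(y,dz).$$

The inequality of arithmetic and geometric means now gives

$$\|b(y)\|_2\le\frac12\sqrt{\frac{k\gamma}\alpha}\,\Big(\int\frac{\Delta(y,z)^2}{\varphi(y)}\,P(y,dz)+\alpha\varphi(y)\Big).\tag{15}$$

Since $e^v-1\le(e-1)v$ for $v\in[0,1]$, the integral in (15) is at most

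$$(e-1)\int(\varphi(z)-\varphi(y))_+\log\frac{\varphi(z)}{\varphi(y)}\,P(y,dz).$$

This is $e-1$ times the expected increase of $\log\varphi$ in one round from $y$. The increases of $\log\varphi$ along the ascent are nonnegative and sum to $D(x)$. The triangle inequality therefore gives

$$\|q^{\rm small}\|_2\le\mathbb E_x\sum_{t<T}\|b(U_t)\|_2\le\frac12\sqrt{\frac{k\gamma}\alpha}\,\big((e-1)D(x)+H(x)\big).$$

Combining this bound with (14) proves the lemma. ∎

### 4.6 Proof of Lemma 7

Let $H_m(y)=\mathbb E_y\sum_{t<m}s(U_t)$. These functions are bounded, vanish on $S$, and increase to $H$. Conditioning on the first round gives

$$0\le H_{m+1}(y)-H_m(y)=s(y)+\int(\varphi(z)-\varphi(y))_+\big(H_m(z)-H_m(y)\big)\,P(y,dz).$$

Set $F=e^{H_m/2}$. By convexity, $F(z)-F(y)\ge\frac12F(y)\big(H_m(z)-H_m(y)\big)$. Hence

$$\int(\varphi(z)-\varphi(y))_+\big(F(z)-F(y)\big)\,P(y,dz)\ge-\tfrac12s(y)F(y).\tag{16}$$

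Integrate (16) against $\mu$. By reversibility, the left-hand side becomes $\mathcal E(\varphi,F)$. Since $F=1$ on $S$, equation (4) shows that

$$\mathcal E(\varphi,F)=\mathcal E(\varphi,F-1)=\int(F-1)(\varphi-P\varphi)\,d\mu=-\int s\,(F-1)\,d\mu.$$

Therefore $\int s(F-1)\,d\mu\le\frac12\int sF\,d\mu$. Rearranging gives $\int sF\,d\mu\le2\int s\,d\mu\le2\alpha$. Divide by $\alpha$ and let $m\to\infty$, using monotone convergence. ∎

## 5 Discussion

We have shown that the convex distance inequality can be realized in polynomial time, with Talagrand's constants for product measures and with dimension-free bounds for several dependent models. In both cases the algorithm spreads its changes at random, so that no weighting chosen from the input can predict them.

Three questions remain. First, the cost in Theorem 3 is polynomial in $1/\delta$, and we do not know whether the logarithmic dependence in Corollary 2 is possible under assumption (B). Second, for random subsets our distance charges for deleted elements. Charging separate weights for inserted elements through Theorem 3 would require a chain that is also local with respect to absent elements. Third, we have not optimized the polynomials, whose degrees are large in Theorem 3.

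## Appendix A. Proof of Lemma 5

First suppose that $h=e^{-v}$ with $0\le v\le1/(1+\theta)$. Then $p=(1+\theta)v$, and the logarithm of the left-hand side is $\theta v-\theta(1+\theta)v^2/2$. The logarithm of the right-hand side is $f(v)=\log(1+\theta-\theta e^{-v})$. We have $f(0)=0$, $f'(0)=\theta$, and

$$f''(v)=-\frac{\theta(1+\theta)e^v}{\big((1+\theta)e^v-\theta\big)^2}\ge-\theta(1+\theta),$$

because $(1+\theta)e^v-\theta\ge e^v\ge1$. Taylor's theorem proves the claim in this range. As $h$ decreases below $e^{-1/(1+\theta)}$, the left-hand side stays equal to $e^c$ while the right-hand side increases. ∎

## Appendix B. Proof of Lemma 8

Fix $\xi>0$ and put $\psi=\varphi+\xi$. By (4), we have $P\psi\le(1+\alpha)\psi$ everywhere. We first show that, for all nonzero $\theta<1$,

$$4\,\mathcal E(\psi^{\theta/2},\psi^{\theta/2})\le\mathcal E(\psi^\theta,\log\psi^\theta)\le\frac{\alpha\theta^2}{1-\theta}\int\psi^\theta d\mu.\tag{17}$$

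The pointwise comparisons used here are of Stroock–Varopoulos type. Part (a) follows Herbst's argument, in the form used by Mossel et al. (2013) for reverse hypercontractivity.

For $A>B>0$, the Cauchy–Schwarz inequality and Chebyshev's inequality for two decreasing functions give

$$\Big(\int_B^At^{\theta/2-1}dt\Big)^2\le\int_B^At^{\theta-1}dt\int_B^At^{-1}dt\le(A-B)\int_B^At^{\theta-2}dt.$$

After multiplication by $\theta^2$, this reads

$$4(A^{\theta/2}-B^{\theta/2})^2\le(A^\theta-B^\theta)(\log A^\theta-\log B^\theta)\le\frac{\theta^2}{1-\theta}(A-B)(B^{\theta-1}-A^{\theta-1}).$$

All three expressions are symmetric in $A$ and $B$. Integrate with $A=\psi(z)$ and $B=\psi(y)$. Then (17) follows from

$$-\mathcal E(\psi,\psi^{\theta-1})=\int\psi^{\theta-1}(P\psi-\psi)\,d\mu\le\alpha\int\psi^\theta d\mu.$$

**Part (a).** The function $\Psi(\theta)=\theta^{-1}\log\int\psi^\theta d\mu$ extends continuously to $\theta=0$. By (3) and (17),

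$$\Psi'(\theta)=\frac{\mathrm{Ent}(\psi^\theta)}{\theta^2\int\psi^\theta d\mu}\le\frac{\alpha}{\rho(1-\theta)}=\frac{\ell}{1-\theta}.$$

Hence $\Psi(1/2)-\Psi(-1)\le\ell\log4$. Since $\psi\ge1$ on $S$, we also have $\Psi(1/2)\ge2\log\epsilon$. It follows that $\int\psi^{-1}d\mu\le4^\ell\epsilon^{-2}$. Letting $\xi\downarrow0$ and applying Markov's inequality gives

$$\mu(D>4\ell)\le4^\ell\epsilon^{-2}e^{-4\ell}\le\epsilon^{-2}e^{-2\ell}\le\delta/2.$$

**Part (b).** Let $Z=-\log\psi$, and let $z(w)=\inf\{t:\mu(Z\le t)\ge w\}$ be its quantile function. Thus

$$\mu(Z<z(w))\le w\le\mu(Z\le z(w)).$$

Fix $r<J$, and set

$$\theta_r=\min\Big\{\frac12,\sqrt{\frac{\Lambda(w_r)}{2\alpha}}\Big\},\qquad f=e^{-\theta_rZ/2},\qquad f_0=e^{-\theta_rz(w_r)/2}.$$

The function $(f-f_0)_+$ is positive on a set of measure at most $w_r$, and truncation does not increase the Dirichlet form. With norms in $L^2(\mu)$, the definition of $\Lambda$ and (17) give

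$$\|(f-f_0)_+\|^2\le\frac{\mathcal E(f,f)}{\Lambda(w_r)}\le\frac{\alpha\theta_r^2}{2\Lambda(w_r)}\|f\|^2\le\frac14\|f\|^2.$$

Since $\|f\|\le f_0+\|(f-f_0)_+\|$, we get $\|f\|^2\le4f_0^2$. On the other hand, $\|f\|^2\ge w_{r+1}e^{-\theta_rz(w_{r+1})}$. Comparing the two bounds yields

$$z(w_r)-z(w_{r+1})\le\frac{\log(4/w_{r+1})}{\theta_r}\le\frac{3\cdot2^r}{\theta_r}.$$

Repeat the argument with $f=e^{\theta_rZ/2}$ and $f_0=e^{\theta_rz(1-w_r)/2}$, using (17) at $\theta=-\theta_r$. This gives the same bound for $z(1-w_{r+1})-z(1-w_r)$.

Now sum both bounds over $r<J$. We have $w_0=1/2$, and the minimality of $J$ gives $2^J\le2\ell/\log2$. Therefore

$$z(1-w_J)-z(w_J)\le6\sum_{r<J}2^r\Big(2+\sqrt{\frac{2\alpha}{\Lambda(w_r)}}\Big)\le12\cdot2^J+6\sqrt{2\alpha}\,R\le44\ell.$$

Since $Z\le0$ on $S$ and $\mu(S)\ge w_J$, we have $z(w_J)\le0$. Hence $\mu(Z>44\ell)\le w_J\le\delta/2$. Letting $\xi\downarrow0$ completes the proof. ∎
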